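# The Sharp Limit of Coverage Accuracy for Asymptotically Efficient Counterfactual Prediction with Gaussian RKHS Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Li and Zhao construct counterfactual prediction sets that converge to the highest predictive density (HPD) set when the density ratio between two treatment groups lies in a Gaussian reproducing kernel Hilbert space (RKHS). Their bound on the marginal coverage error is nearly $n^{-1/2}$. We determine how far this bound can be improved for covariates with an unknown distribution on a $d$-dimensional cube and outcomes in $[0,1]$. Fix an RKHS ball of density ratios and a regular law whose ratio lies in its interior. A procedure can have two-sided coverage error at most $\varepsilon_n$ over the ball and converge to the HPD set at that law if and only if $\log(1/\varepsilon_n)=o(n^{1/d}\log n)$. The lower bound covers all randomized procedures, including those that use the covariates of the target group. Far beyond the threshold, every procedure is asymptotically at least as long as a random choice between the empty set and the whole outcome space. For one-sided coverage, with known bounds on the ratio and the covariate density, efficiency is compatible with validity up to RKHS radius $M_n$ if and only if $\log M_n=o(n^{2/d}\log n)$.

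## 1 Introduction

For a unit that received treatment $t$, predicting the individual treatment effect $Y(a)-Y(t)$ amounts to predicting $Y(a)$. Under unconfoundedness, this is a covariate shift problem governed by the density ratio $w$ between groups $t$ and $a$. Lei and Candès [2] treated it by weighted conformal prediction [3] and bounded the coverage error by the $L_1$ error of the estimated ratio.

Ge, Li and Zhao [1] developed this approach for multivalued treatments. They assume that $w$ lies in a Gaussian RKHS, estimate it by KuLSIF, and calibrate the HPD score of Izbicki et al. [4]. They obtain a two-sided marginal coverage bound of nearly parametric order. They also prove asymptotic efficiency, meaning convergence to the oracle HPD set. We ask how accurate the coverage of an efficient procedure can be under their assumption on $w$.

Earlier work settles two extreme cases. When $w$ is unrestricted, finite-sample validity forces uninformative sets [5, 6]; see also [7]. When $w$ lies in a known finite-dimensional linear space, Gibbs, Cherian and Candès [8] attain exact coverage. Upper bounds for larger or misspecified classes appear in [8, 9]. Recent minimax lower bounds concern coverage conditional on the covariate [10] or on the calibration sample [11], and do not constrain marginal coverage. We know of no earlier lower bound for the marginal error in the Gaussian RKHS model.

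Such a bound faces two obstacles.

- **The target covariates are observed.** A procedure can use them for bias corrections of any order, and the bound must cover every such correction.
- **Indistinguishability gives the wrong exponent.** Random-sign perturbations become undetectable only when spread over about $n^2$ cells. This yields the exponent $2/d$, whereas the two-sided answer is $1/d$.

Our contributions are as follows. All of them concern fixed dimension and the regular laws of Section 2.1.

- **A lower bound for all procedures.** Coverage error $\exp(-cn^{1/d}\log n)$ over an RKHS ball, for any $c>0$, rules out efficiency at every regular law inside the ball (Theorem 2). This is the main result.
- **A matching construction.** Every error of the form $\exp\{-o(n^{1/d}\log n)\}$ is attained by an efficient procedure (Theorem 1). The calibration principle is that of [8]. We show that it preserves HPD efficiency with any $o(n)$ constraints.
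- **The one-sided threshold.** If overcoverage is allowed, and the ratio and covariate density have known bounds, the sharp exponent becomes $2/d$ (Theorem 3).

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives an example. The theorems are proved in the Appendix.

## 2 Background

### 2.1 Potential Outcomes and Problem Formulation

Let $\mathcal X=[-1,1]^d$ and $\mathcal Y=[0,1]$. The dimension $d$, the number of treatments $K\ge2$, two treatments $a\ne t$, and $\alpha\in(0,1)$ are fixed. We observe i.i.d. triples $(X_i,T_i,Y_i)$, $i\le n$. An independent test unit $n+1$ is drawn conditionally on $T=t$. Every law considered satisfies three assumptions.

**Assumption 1** (Consistency). $Y=Y(T)$.

**Assumption 2** (Unconfoundedness). $(Y(1),\dots,Y(K))$ is independent of $T$ given $X$.

**Assumption 3** (Densities). Every group has positive probability, the ratio $w=dP_{X|T=t}/dP_{X|T=a}$ exists, and $Y(a)$ has a conditional density $f(y|x)$.

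Let $\mathcal H$ be the Gaussian RKHS of Section 2.2, and let $\mathcal P_M$ consist of all laws with $\|w\|_{\mathcal H}\le M$. This class does not restrict the covariate distribution of group $a$.

We call a law **regular** if:

1. each group has a covariate density bounded away from $0$ and $\infty$, and $w\in\mathcal H$;
2. $f$ is continuous and positive, and every set $\{y:f(y|x)=u\}$ has Lebesgue measure zero;
3. the potential outcomes are conditionally independent given $X$.

At a regular law, the oracle score
$$V^*(x,y)=\int \mathbb 1\{f(y'|x)\le f(y|x)\}f(y'|x)\,dy'$$
is uniformly distributed given $X$. Up to a null set, the HPD set is $C^*(x)=\{y:V^*(x,y)>\alpha\}$.

A *procedure* returns a set $\hat C\subset\mathcal Y$, jointly measurable in the data, $X_{n+1}$, $Y_{n+1}(t)$ and independent randomness. Subtracting $Y_{n+1}(t)$ gives a set for the treatment effect with the same coverage and length. Define
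$$\operatorname{cov}_P(\hat C)=\mathbb P\{Y_{n+1}(a)\in\hat C\},\qquad \operatorname{loss}_P(\hat C)=\mathbb P\{Y_{n+1}(a)\in\hat C\,\Delta\,C^*(X_{n+1})\}.$$
Both probabilities average over the data. Following [1], a procedure is *efficient at $P$* if $\operatorname{loss}_P(\hat C)\to0$.

### 2.2 The Gaussian RKHS

Fix $\sigma>0$. Let $k(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)}$ and $\gamma(x)=k(x,0)$. The RKHS of $k$ on $\mathcal X$ consists of the functions [15]
$$h(x)=\gamma(x)\sum_\beta c_\beta x^\beta\quad\text{with}\quad\|h\|_{\mathcal H}^2=\sum_\beta c_\beta^2\sigma^{2|\beta|}\beta!<\infty.\tag{1}$$
In particular, $\|h\|_\infty\le\|h\|_{\mathcal H}$. Let $\Pi_D$ be the polynomials of degree at most $D$ in each coordinate, and put
$$\tau_D=\{(d/\sigma^2)^{D+1}/(D+1)!\}^{1/2}.$$

**Lemma 1.** (i) For every $w\in\mathcal H$, some $q\in\Pi_D$ satisfies $\|w-\gamma q\|_\infty\le\tau_D\|w\|_{\mathcal H}$.

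(ii) For large $D$, every $q\in\Pi_D$ with $\|q\|_\infty\le3$ satisfies $\|\gamma q\|_{\mathcal H}\le D^{dD}$.

**Proof.** (i) Truncate (1) at total degree $D$, and put $z=\|x\|^2/\sigma^2\le d/\sigma^2$. By Cauchy–Schwarz, the squared error at $x$ is at most
$$\|w\|_{\mathcal H}^2\,e^{-z}\sum_{j>D}z^j/j!\le\|w\|_{\mathcal H}^2\,z^{D+1}/(D+1)!.$$

(ii) The tensor Chebyshev coefficients of $q$ are bounded by $3\cdot2^d$. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $\sum|c_\beta|\le C^D$, while $\sigma^{|\beta|}\sqrt{\beta!}\le C^DD^{dD/2}$. $\square$

## 3 Methodology and Theory

### 3.1 Calibration without Estimated Weights

The following procedure is a strictly concave variant of the randomized dual program of Gibbs et al. [8], applied to the HPD score.

- **Step 1 (Splitting and Training).** Split group $a$ into two halves. Fit a conditional probability density $\hat f$ on the first half. Define $V$ as $V^*$ with $\hat f$ in place of $f$.

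- **Step 2 (Scores).** Relabel the second half as $1,\dots,N-1$ and the test unit as $N$. For a candidate $y$, let $V_i=V(X_i,Y_i)$ for $i<N$ and $V_N=V(X_N,y)$.

- **Step 3 (Balancing).** Let $u(y)$ be the unique maximizer of $\sum_iu_i(V_i-\alpha)-\|u\|_2^2/(2N)$ over
$$\mathcal U=\Big\{u\in[0,1]^N:\ \sum_i(u_i-1+\alpha)h(X_i)=0\text{ for all }h\in\gamma\Pi_D\Big\}.$$
This set contains the constant vector $1-\alpha$.

- **Step 4 (Prediction Set).** Draw $\xi$ uniformly from $[0,1]$ and return $\hat C_D=\{y:u_N(y)\ge\xi\}$.

The construction does not involve $t$, so one rule serves all $K-1$ other groups.

**Theorem 1 (Attainable Accuracy).** For every $n$, every $D$ and every law with $w\in\mathcal H$,
$$|\operatorname{cov}_P(\hat C_D)-(1-\alpha)|\le\tau_D\|w\|_{\mathcal H}.$$
Suppose also that $P$ is regular, $D=o(n^{1/d})$, and $\mathbb E\iint|\hat f-f|\,dy\,dP_{X|T=a}\to0$. Then $\hat C_D$ is efficient at $P$.

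A histogram with slowly shrinking bins satisfies the condition on $\hat f$ at every regular law.

### 3.2 The Lower Bound

**Theorem 2 (Cost of Further Accuracy).** Let $P$ be regular with $\|w\|_{\mathcal H}<M$. There are constants $c_1,C_1>0$, depending only on $P$ and $\alpha$, with the following property. Let $c>0$, and suppose that a procedure satisfies
$$\sup_{P'\in\mathcal P_M}|\operatorname{cov}_{P'}(\hat C)-(1-\alpha)|\le\exp(-c\,n^{1/d}\log n)\tag{2}$$
for infinitely many $n$. Then, along those $n$,
$$\liminf\operatorname{loss}_P(\hat C)\ge c_1\min(1,c^{2d}),\qquad\liminf\mathbb E_P|\hat C|\ge1-\alpha-C_1c^{-d},$$
where $|\hat C|$ denotes Lebesgue measure.

Returning $\mathcal Y$ with probability $1-\alpha$, and $\varnothing$ otherwise, gives exact coverage and expected length $1-\alpha$. Thus a procedure that eventually satisfies (2) for every $c$ gains nothing asymptotically over this rule.

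**Corollary (Sharp Threshold).** Let $P$ be as in Theorem 2 and $\varepsilon_n\in(0,1)$. A procedure that is efficient at $P$, and has two-sided coverage error at most $\varepsilon_n$ on $\mathcal P_M$ for all large $n$, exists if and only if
$$\log(1/\varepsilon_n)=o(n^{1/d}\log n).$$

**Proof.** Necessity follows from Theorem 2. For sufficiency, write $\log(1/\varepsilon_n)=a_nn^{1/d}\log n$ with $a_n\to0$. Take $D=\lceil\max(\sqrt{a_n},1/\log n)\,n^{1/d}\rceil$ in Theorem 1, and use $\log(1/\tau_D)\sim\frac12D\log D$. $\square$

The proof of Theorem 2 uses (2) only for the laws
$$dP'\propto r(X)\Big\{1+\mathbb 1(T=t)\frac{h(X)}{w(X)}\Big\}\Big\{1+\frac{g(X)\psi(Y(a))}{f(Y(a)|X)}\Big\}\,dP.\tag{3}$$
Here $r$ is measurable, and $\|r-1\|_\infty$, $\|h\|_{\mathcal H}$ and $\|g\|_{\mathcal H}$ are at most $1/n$. The function $\psi$ has integral zero and lies in the unit ball of the Gaussian RKHS on $\mathcal Y$. Under $P'$, unconfoundedness holds, the conditional density is $f+g\psi$, and the ratio is $w+h$ times a constant $1+O(1/n)$. Hence $P'\in\mathcal P_M$ for large $n$.

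The lower bound therefore persists even if $f$ is known up to an error of Gaussian RKHS norm $1/n$. We do not put $f$ itself in that space, as Assumption 6 of [1] does. On a cube, integration over $y$ would then give $1\in\mathcal H$, which is false [15].

The proof has three steps:

1. Varying $r$ makes the coverage constraint hold conditionally on the unordered covariates in a small window. This is a quantitative, local form of the classical completeness argument for similar tests [12, Chapter 4].
2. We may then choose $h$ and $g$ after seeing those covariates, so that they nearly vanish at all units but one.
3. The mixed derivative in $h$ and $g$ detects only a unit that both belongs to group $t$ and contributes $Y(a)$. The test unit is the only such unit.

### 3.3 One-Sided Coverage

For a known radius $M$, undercoverage in Theorem 1 can be removed by lowering $\alpha$ by $M\tau_D$. The one-sided question is therefore how large a radius can be protected. Let $\mathcal P_{M,\bar w}$ be the laws in $\mathcal P_M$ for which $\|w\|_\infty\le\bar w$ and group $a$ has a covariate density at most $\bar w$.

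**Theorem 3 (One-Sided Threshold).** Let $P$ be regular, with $\|w\|_\infty<\bar w$ and group $a$ covariate density at most $\bar w$. Let $M_n\ge1$. A procedure that is efficient at $P$, and has coverage at least $1-\alpha$ on $\mathcal P_{M_n,\bar w}$ for all large $n$, exists if and only if
$$\log M_n=o(n^{2/d}\log n).$$

This result uses established tools: a collision statistic, as in Lee and Barber [14], and correlated sign perturbations, as in Robins et al. [13].

## 4 An Example

Take $d=\sigma=1$ and $K=3$. Let the covariate be uniform in group $a$, and let the other groups have ratios proportional to $k(\cdot,1)$ and $k(\cdot,-1)$. Both ratios have RKHS norm below $2$. Let the potential outcomes be conditionally independent with the bimodal density $1-\frac12\cos(4\pi y)$. This law is regular, and its HPD set consists of two intervals.

With $D=20$, Theorem 1 bounds the coverage error in both groups by $2/\sqrt{21!}<3\times10^{-10}$ at every sample size. With $D=\lfloor n/\sqrt{\log n}\rfloor$ and a histogram estimate, the procedure is efficient and its error on $\mathcal P_2$ decays faster than any exponential in $n$. By Theorem 2, no efficient procedure has error $n^{-cn}$ on $\mathcal P_2$ for any $c>0$.

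## 5 Conclusion

In the Gaussian RKHS model on a cube, efficient counterfactual prediction permits two-sided marginal coverage error $\exp\{-o(n^{1/d}\log n)\}$ and nothing smaller. The lower bound uses nonsmooth perturbations of the covariate density, and for small $c$ it locates the loss near the boundary of the cube. We leave open the threshold for a known covariate density and the exact dependence of the loss on $c$.

## Appendix A: Proof of Theorem 1

Write $\mathbb E_a$ for expectation when the test pair is also drawn from group $a$. Given the treatment labels and the training half, the $N$ pairs are then i.i.d.

**Lemma 2.** Under the efficiency conditions of Theorem 1, $\mathbb E_a|V(X,Y)-V^*(X,Y)|\to0$.

**Proof.** Let $Y'$ be a conditionally independent copy of $Y$ given $X$. The expectation is at most the $L_1$ error of $\hat f$ plus the probability that
$$\mathbb 1\{\hat f(Y'|X)\le\hat f(Y|X)\}\ne\mathbb 1\{f(Y'|X)\le f(Y|X)\}.$$
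Both estimated density values converge in probability to the true ones. The true values are almost surely distinct, so this probability tends to zero. $\square$

**Lemma 3.** Fix the covariates, and let $s_1,\dots,s_N$ be independent Bernoulli$(1-\alpha)$ variables. For a universal constant $C$,
$$\mathbb E\min_{u\in\mathcal U}\|u-s\|_1\le C\sqrt{N(D+1)^d}.$$

**Proof.** Put $\ell(s,z)=\min_{0\le u\le1}\{|u-s|+z(u-1+\alpha)\}$. By linear programming duality, the minimum in the lemma equals $\sup_{h\in\gamma\Pi_D}\sum_i\ell(s_i,h(X_i))$.

Choosing $u=s_i$ shows that $\mathbb E\ell(s_i,z)\le0$. Direct calculation gives $\ell(1,z)-\ell(0,z)=[z]$, where $[z]$ is $z$ clipped to $[-1,1]$. The minimum is therefore at most
$$\sup_{h\in\gamma\Pi_D}\sum_i(s_i-1+\alpha)[h(X_i)].$$

The clipped functions are bounded by one and form a VC-subgraph class of index at most $(D+1)^d+2$. Their empirical $L_2$ entropy at radius $\eta\le1$ is thus at most $C(D+1)^d\log(2/\eta)$. Dudley's entropy bound completes the proof [16, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7, Corollary 2.2.8]. $\square$

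**Proof of Theorem 1.** Evaluate $u$ at the true test outcome. The maximizer is permutation equivariant, so exchangeability and the constraints give
$$\mathbb E_a[h(X_N)(u_N-1+\alpha)]=0\qquad(h\in\gamma\Pi_D).$$
By a change of measure,
$$\operatorname{cov}_P(\hat C_D)-(1-\alpha)=\mathbb E_a[(w-h)(X_N)(u_N-1+\alpha)].$$
Lemma 1(i) gives the coverage bound.

For efficiency, let $V_i^*$ be the oracle scores and $s_i=\mathbb 1\{V_i^*>\alpha\}$. These variables are independent of the covariates. Let $u^\circ\in\mathcal U$ be closest to $s$ in $\ell_1$. Optimality of $u$ implies $\sum_i(u_i^\circ-u_i)(V_i-\alpha)\le1/2$. Therefore
$$\sum_i|s_i-u_i|\,|V_i^*-\alpha|=\sum_i(s_i-u_i)(V_i^*-\alpha)\le\|s-u^\circ\|_1+\sum_i|V_i-V_i^*|+\tfrac12.$$

Divide by $N$, and note that $N/n\to P(T=a)/2$. Exchangeability and Lemmas 2 and 3 give $\mathbb E_a[|s_N-u_N|\,|V_N^*-\alpha|]\to0$. Since $V_N^*$ is uniform, it follows that $\mathbb E_a|s_N-u_N|\to0$. Finally, $\operatorname{loss}_P(\hat C_D)\le\|w\|_\infty\mathbb E_a|s_N-u_N|$. $\square$

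## Appendix B: Proof of Theorem 2

Throughout, $n$ is large and satisfies (2), whose right side we call $\varepsilon_n$. Expectations are under $P$. Set
$$b=\lceil\log^2n\rceil,\qquad R=b^2,\qquad D=2LR,$$
where $L$ is the largest even integer with $D\le(c/4)n^{1/d}$. Then
$$D\sim(c/4)n^{1/d},\qquad\varepsilon_nD^{2dD}\le\exp\{-(c/3)n^{1/d}\log n\}.\tag{4}$$

Write $x=(\cos\theta_1,\dots,\cos\theta_d)$ with $\theta\in[0,\pi]^d$, and let $\Theta_i$ correspond to $X_i$. In these coordinates, $\Pi_D$ consists of the trigonometric polynomials that are even and of degree at most $D$ in each coordinate. Partition $[0,\pi]^d$ into cubes of side $2\pi/L$, called *windows*. There are $O(n)$ windows. Let $N(E)=\#\{i\le n+1:\Theta_i\in E\}$.

We use two inequalities of Bernstein. A trigonometric polynomial $p$ of degree $j$ satisfies $\|p'\|_\infty\le j\|p\|_\infty$. An algebraic polynomial of degree $j$ satisfies $|p'(0)|\le j\rho^{-1}\sup_{[-\rho,\rho]}|p|$.

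Let $\Psi$ be a finite set, independent of $n$, of functions with integral zero in the Gaussian RKHS on $\mathcal Y$. Constants in $O(\cdot)$ may depend on all fixed quantities, including $c$ and $\Psi$. For $\psi\in\Psi$, define
$$\varphi=\mathbb 1\{Y_{n+1}(a)\in\hat C\}-(1-\alpha),$$
$$A_i=\mathbb 1\{T_i=t\}\frac{\gamma(X_i)}{w(X_i)},\qquad B_i=\mathbb 1\{T_i=a\text{ or }i=n+1\}\frac{\gamma(X_i)\psi(Y_i(a))}{f(Y_i(a)|X_i)},$$
$$Z_\psi(q)=\varphi\,\Big(\sum_{i\le n+1}q(X_i)A_i\Big)\Big(\sum_{i\le n+1}q(X_i)B_i\Big).$$
The variables $A_i$ and $B_i$ are bounded, and
$$A_iB_i=0\qquad(i\le n).\tag{5}$$

**Lemma 4.** Let $q\in\Pi_D$ with $\|q\|_\infty\le3$, and let $E_1,\dots,E_j$ be Borel sets with $0\le j\le n/2$. Uniformly in these choices,
$$\mathbb E\Big[Z_\psi(q)\prod_{l\le j}N(E_l)\Big]=O\big(\varepsilon_nD^{2dD}(n+1)^{3j+4}\big).$$

**Proof.** Consider
$$F(u,v,\rho)=\mathbb E\Big[\varphi\prod_{l\le j}(1+\rho_l)^{N(E_l)}\prod_{i\le n+1}\{1+uq(X_i)A_i\}\{1+vq(X_i)B_i\}\Big].$$
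This is a polynomial of degree at most $n+1$ in each variable.

Take $|\rho_l|\le n^{-2}$ and $|u|,|v|\le(C_\Psi nD^{dD})^{-1}$, where $C_\Psi\ge1$ bounds the RKHS norms in $\Psi$. By Lemma 1(ii), there is a law $P'$ of the form (3) with $r=\prod_l(1+\rho_l\mathbb 1_{E_l})$, with $h=u\gamma q$, and with conditional density $f+v\gamma q\psi$.

For an observed unit outside group $a$, the last factor of (3) integrates to one, by conditional independence and $\int\psi=0$. Hence the product multiplying $\varphi$ in $F$ is the unnormalized likelihood ratio of the observations and the test unit. Its normalizing constant is at most $\{1+O(1/n)\}^{n+1}=O(1)$. By (2), $F=O(\varepsilon_n)$ throughout the box.

The expectation in the lemma is $\partial_u\partial_v\partial_{\rho_1}\cdots\partial_{\rho_j}F(0)$. Apply Bernstein's inequality once in each variable. $\square$

**Lemma 5.** Let $U$ be a window, let $S\subset U$ be finite, and put $\eta=2^{d+1-b}$. For all $z\in U$ outside a set of measure at most
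$$|U|\,\{2(\#S)(2R)^{-d}+d/b\},$$
some $q\in\Pi_D$ satisfies $\|q\|_\infty\le3$, $|q(z)-1|\le\eta$, and $|q|\le\eta$ on $S\cup([0,\pi]^d\setminus U)$.

**Proof.** *Interpolation.* Consider the real trigonometric polynomials in $L\theta$ of degree at most $R$ in each coordinate. Give them the $L_2$ inner product of the uniform law on $U$, which is one full period. This space has dimension $N_R=(2R+1)^d$, and its reproducing kernel equals $N_R$ on the diagonal.

Let $\mathcal K$ be the reproducing kernel of the subspace vanishing on $S$. Then $\mathcal K(z,z)\le N_R$. The average of $\mathcal K(z,z)$ over $U$ is the dimension of the subspace, which is at least $N_R-\#S$. By Markov's inequality, $\mathcal K(z,z)\ge N_R/4$ outside a fraction $2(\#S)/N_R$ of $U$.

For such $z$, the function $p=\mathcal K(\cdot,z)/\mathcal K(z,z)$ equals one at $z$ and vanishes on $S$. Cauchy–Schwarz and periodicity give $|p|\le2$ everywhere.

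*Localization.* Discard the points $z$ within $\pi/(Lb)$ of the boundary of $U$. They form a fraction at most $d/b$ of $U$. Define
$$\chi(\theta)=\prod_{j\le d}\left[\frac{\sin\{(Lb+\frac12)(\theta_j-z_j)\}}{(2Lb+1)\sin\{(\theta_j-z_j)/2\}}\right]^b.$$
Each bracket is a trigonometric polynomial of degree $Lb$, bounded by one and equal to one at $z_j$. Its modulus is at most $1/2$ at circular distance at least $\pi/(Lb)$ from $z_j$. Thus $p\chi$ has degree at most $LR+Lb^2=D$ in each coordinate, and $|p\chi|\le2^{1-b}$ on the torus outside the interior of $U$.

*Symmetrization.* Let $q(\theta)=\sum(p\chi)(\pm\theta_1,\dots,\pm\theta_d)$, summed over all signs. Then $q\in\Pi_D$. For $\theta\in[0,\pi]^d$, every term with a minus sign is evaluated outside the interior of $U$. Hence $|q-p\chi|\le(2^d-1)2^{1-b}$ on $[0,\pi]^d$, and the claims follow. $\square$

Divide each window $U$ into $n^{4d}$ congruent cubes, called *cells*. Let $\nu=(N(e))_{e\subset U}$ be its vector of cell counts, so that $|\nu|:=\sum_e\nu_e=N(U)$. Put
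$$\mu=\max_U\mathbb EN(U)=O(nL^{-d})=O(R^d),\qquad m=\lceil11\mu\rceil+b.$$
Independence gives $\mathbb E\,8^{N(U)}\le e^{7\mu}\le2^{11\mu}$. Consequently,
$$\mathbb E\big[4^{N(U)}\mathbb 1\{N(U)>m\}\big]\le2^{-m}\,\mathbb E\,8^{N(U)}\le2^{-b}.\tag{6}$$

Let $\kappa$ be a vector of counts on the cells of $U$, and let $e$ be one of these cells. Call $(\kappa,e)$ *separable* if $|\kappa|\le m$, $\kappa_e=1$, and some $q\in\Pi_D$ with $\|q\|_\infty\le3$ satisfies

- $|q-1|\le n^{-3}$ on $e$;
- $|q|\le n^{-3}$ outside $U$ and on every other cell occupied by $\kappa$.

Fix one such polynomial $q_{\kappa,e}$ for each separable pair. Let $G$ be the event that the count vector of the test unit's window and the test unit's cell form a separable pair. This event depends only on the covariates.

**Lemma 6.** For any choice of $\psi_U\in\Psi$, with $B_{n+1}$ computed from $\psi_U$ in the term for $U$,
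$$\sum_U\Big|\mathbb E\big[\varphi A_{n+1}B_{n+1}\mathbb 1_G\mathbb 1\{\Theta_{n+1}\in U\}\big]\Big|\to0.$$

**Proof.** For each window, set
$$W_U=\sum_{(\kappa,e)\text{ separable}}\mathbb 1\{\nu=\kappa\}\,Z_{\psi_U}(q_{\kappa,e}).$$
When $\nu=\kappa$, the cell $e$ contains exactly one unit $i$, and $Z_{\psi_U}(q_{\kappa,e})=\varphi A_iB_i+O(n^{-2})$. By (5),
$$W_U=\varphi A_{n+1}B_{n+1}\mathbb 1_G\mathbb 1\{\Theta_{n+1}\in U\}+O(n^{-2}N(U)).$$
The remainders sum to $O(1/n)$. It therefore suffices to show that $\sum_U|\mathbb EW_U|\to0$.

Let $W_U'$ be obtained from $W_U$ by replacing $\mathbb 1\{\nu=\kappa\}$ with the polynomial
$$\Lambda_\kappa(\nu)=\prod_{e'\subset U}\binom{\nu_{e'}}{\kappa_{e'}}\ \prod_{l=1}^m\Big(1-\frac{|\nu|-|\kappa|}{l}\Big).$$
The first product vanishes unless $\nu\ge\kappa$ coordinatewise. The second vanishes when $1\le|\nu|-|\kappa|\le m$. Hence $\Lambda_\kappa(\nu)=\mathbb 1\{\nu=\kappa\}$ whenever $|\nu|\le m$.

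If $j=|\nu|-|\kappa|\ge1$, the second product has modulus $\binom{j-1}{m}\le2^{|\nu|}$. The first product sums over $\kappa$ to at most $2^{|\nu|}$. Thus $\sum_\kappa|\Lambda_\kappa(\nu)|\le4^{|\nu|}$. Each $\kappa$ occurs in at most $m$ separable pairs, and $Z_{\psi_U}(q_{\kappa,e})=O(n^2)$. By (6),
$$\mathbb E|W_U-W_U'|=O(mn^22^{-b}).$$

Next, $\Lambda_\kappa$ is a linear combination of products of at most $2m$ counts $N(e')$ or $N(U)$. The absolute coefficients sum to at most $(m+2)^m$. There are at most $m(n^{4d}+1)^m$ separable pairs. Lemma 4 therefore gives
$$|\mathbb EW_U'|\le\varepsilon_nD^{2dD}\exp\{O(m\log n)\}.$$

Since $m=O(\log^{4d}n)$ and $b\ge\log^2n$, (4) shows that both bounds decay faster than every power of $n$. Summing over the $O(n)$ windows proves the lemma. $\square$

For a set $C\subset\mathcal Y$, write $\Gamma_x(C)=\int_C\{f(y|x)-1\}\,dy$. This is its conditional coverage minus its length, so $|\Gamma_x(C)|\le1$.

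**Lemma 7.** $\inf_x\Gamma_x(C^*(x))>0$.

**Proof.** By the Neyman–Pearson lemma, the indicator of $C^*(x)$ maximizes $\int u(f-1)\,dy$ among functions $0\le u\le1$ with $\int uf\,dy=1-\alpha$. Let $E=\{y:f(y|x)>1\}$ and $\alpha_0=\min(\alpha,1-\alpha)$. The choice $u=1-\alpha+\alpha_0(\mathbb 1_E-\int_Ef)$ gives
$$\Gamma_x(C^*(x))\ge\alpha_0\int\{f(y|x)-1\}_+\,dy.$$
The right side is continuous in $x$, and positive because $f(\cdot|x)$ is not constant. Compactness of $\mathcal X$ completes the proof. $\square$

**Proof of Theorem 2.** Fix $\delta\in(0,\pi]$. Let $\Omega$ be the event that $\Theta_{n+1}$ lies in a window contained in $\{\theta_1\le\delta\}$. Named constants below depend only on $P$ and $\alpha$.

*Step 1: separation rarely fails.* Apply Lemma 5 with $S=\{\Theta_1,\dots,\Theta_n\}\cap U$ and $z=\Theta_{n+1}\in U$. By Bernstein's inequality, the resulting polynomial oscillates by at most $12\pi dR/n^4=o(n^{-3})$ on each cell. Also $\eta=o(n^{-3})$. So if $z$ is not exceptional, its cell contains no point of $S$, and $G$ holds provided $N(U)\le m$.

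The change of variables has Jacobian $\prod_j\sin\theta_j$. Each $\Theta_i$ therefore has density at most $C\delta$ on $\{\theta_1\le\delta\}$. In a window there, $\mathbb E\,\#S\le Cn\delta(2\pi/L)^d$, and these windows have total volume at most $\pi^{d-1}\delta$. Since $\Theta_{n+1}$ is independent of $S$, Lemma 5, (4) and (6) yield
$$\mathbb P(\Omega\setminus G)\le C'\delta^2\Big(\frac{n\delta}{D^d}+\frac1b\Big)+O(n2^{-b})\le C_2\delta^3c^{-d}+o(1).\tag{7}$$

*Step 2: on $G$, coverage and length agree on average.* Fix $\zeta>0$. The functions $w(x)\gamma(x)^{-2}\{f(\cdot|x)-1\}$ have integral zero and depend continuously on $x$ in the uniform norm. The Gaussian RKHS on $\mathcal Y$ is dense in the continuous functions, by (1) and the Weierstrass theorem. Subtracting a small multiple of a fixed Gaussian makes each approximant integrate to zero.

By compactness, there is thus a finite set $\Psi$ such that, for large $n$, every window has some $\psi_U\in\Psi$ with
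$$\Big|\frac{\gamma(x)^2}{w(x)}\psi_U(y)-\{f(y|x)-1\}\Big|\le\zeta\qquad(\theta\in U,\ y\in\mathcal Y).$$

Given all inputs of the procedure, $Y_{n+1}(a)$ has density $f(\cdot|X_{n+1})$. Since $\int\psi_U=0$, the conditional mean of $\varphi A_{n+1}B_{n+1}$ is
$$\frac{\gamma(X_{n+1})^2}{w(X_{n+1})}\int_{\hat C}\psi_U(y)\,dy.$$
On $\{\Theta_{n+1}\in U\}$, this is within $\zeta$ of $\Gamma_{X_{n+1}}(\hat C)$. Apply Lemma 6 and then let $\zeta\downarrow0$. We obtain $\mathbb E[\mathbb 1_{\Omega\cap G}\Gamma_{X_{n+1}}(\hat C)]\to0$. Together with (7), this gives
$$\limsup\big|\mathbb E[\mathbb 1_\Omega\Gamma_{X_{n+1}}(\hat C)]\big|\le C_2\delta^3c^{-d}.\tag{8}$$

*Step 3: length.* For $\delta=\pi$, the expectation in (8) is $\operatorname{cov}_P(\hat C)-\mathbb E|\hat C|$. Since $\operatorname{cov}_P(\hat C)\to1-\alpha$, the length bound follows with $C_1=\pi^3C_2$.

*Step 4: loss.* The target covariate density is bounded below, so $\liminf\mathbb P(\Omega)$ is at least a constant times $1-\cos\delta$. By Lemma 7,
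$$\liminf\mathbb E[\mathbb 1_\Omega\Gamma_{X_{n+1}}(C^*(X_{n+1}))]\ge c_2\delta^2.$$
With $C_3=1+1/\min f$, we also have
$$|\Gamma_x(C^*(x))-\Gamma_x(\hat C)|\le C_3\int_{\hat C\Delta C^*(x)}f(y|x)\,dy.$$
Combining these bounds with (8) gives
$$C_3\liminf\operatorname{loss}_P(\hat C)\ge c_2\delta^2-C_2\delta^3c^{-d}.$$
Choose $\delta=\min\{1,c_2c^d/(2C_2)\}$. $\square$

## Appendix C: Proof of Theorem 3

**Sufficiency.** As in the Corollary, choose $D\to\infty$ with $D=o(n^{2/d})$ and $M_n\tau_D\to0$. Partition $[0,\pi]^d$ into $J$ equal cubes, where $D^d=o(J)$ and $J=o(n^2)$. Constants in this part depend only on $d$, $\sigma$ and $\bar w$.

By Lemma 1(i), every admissible $w$ is uniformly within $M_n\tau_D$ of some $\gamma q$ with $q\in\Pi_D$ and $\|q\|_\infty\le C$. By Bernstein's inequality, $w$ oscillates on each cube by at most
$$\eta_n=CDJ^{-1/d}+2M_n\tau_D\to0.$$
Each cube has probability at most $C/J$ in group $a$.

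Fit $V$ as in Step 1 of Section 3.1, using a histogram. Condition on the treatment labels and the training half. Define
$$Z=\mathbb 1\{V(X,Y)\le\alpha\}-\alpha,\qquad Q=J\sum_e\big(\mathbb E_a[Z\mathbb 1\{\Theta\in e\}]\big)^2,$$
where $e$ runs over the cubes. By Cauchy–Schwarz, the set $\tilde C=\{y:V(X_{n+1},y)>\alpha\}$ has miscoverage
$$\alpha+\mathbb E_a[wZ]\le\alpha+\eta_n+\bar w\sqrt Q.$$

Let $n'$ be the number of calibration pairs, and return $\mathcal Y$ if $n'<2$. Otherwise set
$$\hat Q=\frac{J}{n'(n'-1)}\sum_{i\ne j}Z_iZ_j\mathbb 1\{\Theta_i,\Theta_j\text{ lie in the same cube}\}.$$
This U-statistic has mean $Q$. Its kernel has second moment at most $CJ$ and a bounded first projection. Its variance is therefore at most $v=C(1/n'+J/n'^2)$. Return $\tilde C$ with probability
$$\frac{(\alpha-v^{1/3})_+}{\alpha+\eta_n+\bar w\sqrt{(\hat Q+v^{1/3})_+}},$$
and return $\mathcal Y$ otherwise.

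If $v^{1/3}\ge\alpha$, the miscoverage is zero. Otherwise, Chebyshev's inequality gives $Q\le\hat Q+v^{1/3}$ except with probability at most $v^{1/3}$. The miscoverage is then at most $v^{1/3}+(\alpha-v^{1/3})=\alpha$.

At $P$, the variable $\mathbb 1\{V^*\le\alpha\}-\alpha$ has mean zero given $X$. By Cauchy–Schwarz, $Q$ is at most $C$ times the conditional probability that $\mathbb 1\{V\le\alpha\}\ne\mathbb 1\{V^*\le\alpha\}$. This tends to zero in probability by Lemma 2. Hence $\tilde C$ is efficient and, since $v\to0$, is returned with probability tending to one.

**Necessity.** Suppose that $\log M_n\ge cn^{2/d}\log n$ along a subsequence and that $\hat C$ is efficient at $P$. Put $D=\lfloor(c/4)n^{2/d}\rfloor$ and $J=(D+1)^d$. Then $D^{dD}=o(M_n)$ and $J\asymp n^2$.

Consider the normalized Fejér kernel
$$\left[\frac{\sin\{(D+1)\theta/2\}}{(D+1)\sin(\theta/2)}\right]^2.$$
Its $D+1$ translates by multiples of $2\pi/(D+1)$ sum to one, and at each point one of them is at least $4/\pi^2$. Taking even parts and then tensor products gives $J$ nonnegative polynomials $k_e\in\Pi_D$ with
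$$\sum_ek_e=1,\qquad\sum_ek_e^2\ge(2/\pi^2)^{2d},\qquad\int_{\mathcal X}k_e\,dx\le\pi^d/J.$$

For $s\in\{-1,1\}^J$, let $q_s=\sum_es_ek_e$, so that $|q_s|\le1$. Define $P_s$ by replacing $w$ and $f$ with
$$w_s=(1-\lambda\mathbb E_a[\gamma q_s])w+\lambda\gamma q_s,\qquad f_s=f-\lambda q_s(f-1).$$
Keep the group probabilities, the other covariate and outcome laws, and conditional independence. For a small fixed $\lambda>0$ and large $n$, Lemma 1(ii) gives $P_s\in\mathcal P_{M_n,\bar w}$.

One observation has likelihood ratio $1+\lambda\sum_es_e\ell_e$, where
$$\ell_e=\mathbb 1\{T=t\}\big(\gamma k_e/w-\mathbb E_a[\gamma k_e]\big)-\mathbb 1\{T=a\}\,k_e(1-1/f).$$
These functions have mean zero. Since $(\sum_ez_ek_e)^2\le\sum_ez_e^2k_e$, their covariance matrix $\Sigma$ has operator norm $O(1/J)$. Let $\bar L$ be the likelihood ratio of the sample, averaged over uniform signs. With $s'$ an independent copy of $s$,
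$$\mathbb E\bar L^2=\mathbb E_{s,s'}(1+\lambda^2s^\top\Sigma s')^n\le\mathbb E_s\exp(n^2\lambda^4\|\Sigma s\|^2/2)\le e^{O(n^2/J)}=O(1).$$
The test unit's likelihood ratio is uniformly bounded. Cauchy–Schwarz and efficiency at $P$ therefore give
$$\mathbb E_s\,\mathbb P_{P_s}\{Y_{n+1}(a)\in\hat C\,\Delta\,C^*(X_{n+1})\}\to0,$$
where $C^*$ is still the oracle set of $P$.

Put $\Gamma^*(x)=\Gamma_x(C^*(x))$. The coverage of $C^*$ under $P_s$ is $1-\alpha-\lambda\mathbb E_a[w_sq_s\Gamma^*]$. Its average over $s$ is
$$1-\alpha-\lambda^2\,\mathbb E_a\Big[\gamma\,\Gamma^*\sum_ek_e^2\Big]+O(1/J).$$
By Lemma 7, this stays below $1-\alpha$ by a positive constant. Hence, for all large $n$ in the subsequence, $\hat C$ undercovers under some $P_s$. $\square$
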